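\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\spnewtheorem{observation}{Observation}{\bfseries}{\rmfamily}
\newcommand{\dm}{\diamond}
\newcommand{\po}[1]{\mbox{\sf #1}}

\begin{document}

\title{Which revision operators extend to merging operators?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Merging operators are often built from a revision operator. We study, over
finite propositional languages, which AGM revision operators are
\emph{mergeable}, that is, are the one-source case of an operator satisfying the
IC postulates of Konieczny and Pino P\'erez. We prove that every IC merging
operator induces an arbitration operator satisfying all the postulates of
Liberatore and Schaerf, trichotomy included. For revision operators invariant
under the exchange of atoms with their negations we obtain an exact answer: being
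mergeable, inducing such an arbitration operator and being defined by a distance
are equivalent. Without this invariance the three properties are different.
Moreover, no finite set of postulates, whatever quantifiers over formulas it
uses, characterizes mergeability over all finite languages, and recognizing
mergeable operators is NP-hard for inputs of size polynomial in the number of
worlds.
\end{abstract}

\section{Introduction}

Belief merging builds one consistent view from several sources of equal standing.
Its usual standard of rationality is given by the IC postulates of Konieczny and
Pino P\'erez \cite{KP99,KP02}. Two older theories deal with two pieces of
information. In AGM revision \cite{AGM,KM91} one of them has priority, and in the
arbitration of Liberatore and Schaerf \cite{LS98} neither has.

Some links between these theories are known \cite{KP99,KP02}. An IC merging
operator $\Delta$ gives an AGM revision operator, by
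$\varphi\ast\mu=\Delta_\mu(\varphi)$. It also gives a binary operator
$\Delta_{\varphi\vee\psi}(\varphi,\psi)$. The latter was shown to satisfy seven
of the eight arbitration postulates, while the remaining one, trichotomy, was
obtained under an additional hypothesis on $\Delta$. In the other direction, one
particular construction of merging from revision, which aggregates numerical
ranks, is shown in \cite{KP02} to work only for revision defined by a distance.

Chac\'on and Pino P\'erez \cite{CP12} follow this other direction in search of
tractable operators. They start from revision operators $\ast$ on rule programs
\cite{BJKP98} and imitate the equations
\begin{equation}\label{eq-arb}
\varphi\dm\psi=(\varphi\ast\psi)\vee(\psi\ast\varphi)
\end{equation}
for arbitration and
\begin{equation}\label{eq-mer}
\Delta_\mu(\varphi_1,\dots,\varphi_n)=
\begin{cases}
\varphi_1\wedge\dots\wedge\varphi_n\wedge\mu & \text{if this is consistent,}\\
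\bigvee_i(\varphi_i\ast\mu) & \text{otherwise}
\end{cases}
\end{equation}
for merging. Several postulates fail for their operators. They suggest trying
other ways to aggregate, and they ask how exactly the properties of arbitration
and merging depend on those of the underlying revision.

We address this question without fixing the way to aggregate. Call an AGM
operator \emph{mergeable} if it is the one-source case of some IC merging
operator. Over finite propositional languages we prove the following.
\begin{enumerate}
\item If $\ast$ is mergeable, then Equation~(\ref{eq-arb}) satisfies all the
arbitration postulates. So the additional hypothesis of \cite{KP99,KP02} always
holds. It follows that a mergeable operator is determined by its values on
formulas with at most two models, and that almost no AGM operator is mergeable.
\item Suppose that $\ast$ is invariant under the exchange of atoms with their
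negations. Then $\ast$ is mergeable if and only if Equation~(\ref{eq-arb})
satisfies trichotomy, and if and only if $\ast$ is defined by a distance. Every
IC extension of such operators has an NP-hard inference problem, already for
rules with one premise under their classical reading.
\item In general, the mergeable operators lie strictly between those defined by a
distance and those for which trichotomy holds. No finite set of postulates
characterizes them over all finite languages, even with arbitrary quantification
over formulas. Recognizing them from their values on formulas with at most two
models is NP-hard.
\end{enumerate}

The closest earlier work concerns revision defined by a distance. Lehmann,
Magidor and Schlechta \cite{LMS01} characterize it by an infinite scheme of loop
conditions. Schlechta \cite{Sch04} and Ben-Naim \cite{BN06} show that finitely
many universal conditions cannot characterize the corresponding operators on sets
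of worlds. We borrow their idea of hiding comparisons behind short distances. Our
problem needs more, because a merging operator need not come from a distance and
because we allow all quantifiers. The use of monadic second-order logic to study
postulates is due to Tur\'an and Yaggie \cite{TY14}. Invariance under negation of
atoms is used by Haret \cite{Har21} to characterize Dalal's operator. Our merging
operators adapt the Gmin operators of Everaere, Konieczny and Marquis
\cite{EKM10}, and our cancellation of tied groups of sources is a familiar device
for scoring rules \cite{You75}.

Section~\ref{preli} fixes the definitions and recalls the representation theorems
that we use. Section~\ref{arbi} proves the first group of results,
Section~\ref{homo} the second and Section~\ref{gen} the third. Some remarks and
open questions close the paper.

\section{Preliminaries}\label{preli}

Let $W$ be the set of valuations, or \emph{worlds}, of a finite set of atoms. We
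identify a formula with its set of models. Except where atoms are mentioned, $W$
may be any finite set. A \emph{base} is a nonempty subset of $W$, and the base
$\{x\}$ is written $x$.

By \cite{KM91}, $\ast$ is an \emph{AGM operator} if and only if each base $K$ has
a total preorder $\le_K$ on $W$, whose minimal elements are the members of $K$,
such that $K\ast M=\min(M,\le_K)$ for all $M\subseteq W$. We put
$\emptyset\ast M=M$.

A \emph{distance} is a symmetric function $d:W^2\to[0,\infty)$ that vanishes
exactly on the diagonal. The triangle inequality is not required. We put
$d(x,K)=\min_{y\in K}d(x,y)$. The operator $\ast$ is \emph{defined by $d$} if
$x\le_K y$ is equivalent to $d(x,K)\le d(y,K)$.

A \emph{profile} $\Phi=[K_1,\dots,K_m]$ is a nonempty finite multiset of bases,
and $\sqcup$ is the union of multisets. An \emph{IC merging operator} maps a
profile $\Phi$ and a constraint $M\subseteq W$ to a set $\Delta_M(\Phi)$ of
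worlds, subject to these postulates.
\begin{description}
\item[\po{(IC0)}] $\Delta_M(\Phi)\subseteq M$.
\item[\po{(IC1)}] If $M\ne\emptyset$, then $\Delta_M(\Phi)\neq\emptyset$.
\item[\po{(IC2)}] If $M\cap\bigcap\Phi\ne\emptyset$, then
$\Delta_M(\Phi)=M\cap\bigcap\Phi$.
\item[\po{(IC3)}] Equivalent inputs give equivalent results.
\item[\po{(IC4)}] If $K,L\subseteq M$, then $\Delta_M([K,L])$ meets $K$ if and
only if it meets $L$.
\item[\po{(IC5)}] $\Delta_M(\Phi)\cap\Delta_M(\Psi)\subseteq
\Delta_M(\Phi\sqcup\Psi)$.
\item[\po{(IC6)}] Equality holds in \po{IC5} if the left side is nonempty.
\item[\po{(IC7)}] $\Delta_M(\Phi)\cap N\subseteq\Delta_{M\cap N}(\Phi)$.
\item[\po{(IC8)}] Equality holds in \po{IC7} if the left side is nonempty.
\end{description}
Postulate \po{IC3} is built into our notation. By the representation theorem of
\cite{KP02}, $\Delta$ is an IC merging operator if and only if
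$\Delta_M(\Phi)=\min(M,\le_\Phi)$ for total preorders $\le_\Phi$ with the
following properties.
\begin{description}
\item[\po{(S1)}] If $x\in\bigcap\Phi$, then $x\le_\Phi y$, strictly when
$y\notin\bigcap\Phi$.
\item[\po{(S2)}] For every $x\in K$ there is $y\in L$ with $y\le_{[K,L]}x$.
\item[\po{(S3)}] If $x\le_\Phi y$ and $x\le_\Psi y$, then
$x\le_{\Phi\sqcup\Psi}y$.
\item[\po{(S4)}] If $x<_\Phi y$ and $x\le_\Psi y$, then $x<_{\Phi\sqcup\Psi}y$.
\end{description}

\begin{definition}[Mergeable revision]
An IC merging operator $\Delta$ \emph{extends} $\ast$ if $\Delta_M([K])=K\ast M$
for all bases $K$ and all $M$. An AGM operator is \emph{mergeable} if it has such
an extension. The extension \emph{refines Equation~(\ref{eq-mer})} if
$\Delta_M(\Phi)\subseteq\bigcup_{K\in\Phi}K\ast M$ for all $\Phi$ and $M$.
\end{definition}

We say that $\Phi$ \emph{ties} $x$ and $y$ if $x\le_\Phi y\le_\Phi x$.

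\begin{observation}\label{del}
If $\Psi$ ties $x$ and $y$, then by \po{S3} and \po{S4} the profiles
$\Phi\sqcup\Psi$ and $\Phi$ order $x$ and $y$ in the same way. Thus $\Psi$ can be
\emph{deleted} when $x$ and $y$ are compared. By \po{S1}, this applies to any
base containing both worlds.
\end{observation}

Given a distance $d$, let $\lambda_\Phi(x)$ be the list of the numbers $d(x,K)$,
$K\in\Phi$, in nondecreasing order. The \emph{Gmin preorder} of $\Phi$ compares
these lists lexicographically. The Gmin preorders satisfy \po{S1}--\po{S4}
\cite{EKM10}.

\begin{observation}\label{gmin}
The resulting operator extends the revision defined by $d$ and refines
Equation~(\ref{eq-mer}). Indeed, let $K$ be a base of $\Phi$ nearest to $x$. If
$y<_Kx$, then $\lambda_\Phi(y)$ has a smaller first entry than $\lambda_\Phi(x)$.
So $x\in\Delta_M(\Phi)$ implies $x\in K\ast M$.
\end{observation}

\section{Arbitration operators}\label{arbi}

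For an AGM operator $\ast$, put $K\dm M=(K\ast M)\cup(M\ast K)$, as in
Equation~(\ref{eq-arb}). The postulates of Liberatore and Schaerf \cite{LS98} are
the following.
\begin{description}
\item[\po{(LS1)}] $K\dm M=M\dm K$.
\item[\po{(LS2)}] $K\cap M\subseteq K\dm M$.
\item[\po{(LS3)}] If $K\cap M\neq\emptyset$, then $K\dm M\subseteq K\cap M$.
\item[\po{(LS4)}] $K\dm M=\emptyset$ if and only if $K=M=\emptyset$.
\item[\po{(LS5)}] Equivalent inputs give equivalent results.
\item[\po{(LS6)}] $K\dm(M\cup N)$ is $K\dm M$, or $K\dm N$, or
$(K\dm M)\cup(K\dm N)$.
\item[\po{(LS7)}] $K\dm M\subseteq K\cup M$.
\item[\po{(LS8)}] If $K\ne\emptyset$, then $K\dm M$ meets $K$.
\end{description}
All of them except the trichotomy postulate \po{LS6} are immediate for our $\dm$.
Trichotomy amounts to the next property, which is a pointwise form of the
additional hypothesis of \cite{KP99,KP02}.

\begin{definition}[Reciprocity]
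An AGM operator is \emph{reciprocal} if, for all bases $K$ and $M$,
\begin{equation}\label{eq-rec}
K\ast M=\bigcup_{x\in M\ast K}x\ast M .
\end{equation}
\end{definition}
That is, one can revise $K$ by $M$ by first revising $M$ by $K$, and then
revising each resulting world by $M$.

\begin{lemma}\label{ls}
The operator $\dm$ satisfies \po{LS1}--\po{LS8} if and only if $\ast$ is
reciprocal.
\end{lemma}

\begin{proof}
Postulate \po{LS6} is trivial if one of its three sets is empty. Fix a base $K$
and put $F(Y)=\bigcup_{y\in Y}y\ast K$. If $\ast$ is reciprocal, then
$K\dm M=(K\ast M)\cup F(K\ast M)$ for every base $M$. Since $\le_K$ is a total
preorder, $K\ast(M\cup N)$ is $K\ast M$, or $K\ast N$, or their union. As $F$
preserves unions, \po{LS6} follows.

Conversely, assume \po{LS6}. We must show that $M\ast K=F(K\ast M)$. If $M$ meets
$K$, both sides are $K\cap M$. Otherwise the equation says that $S=K\dm M$
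satisfies $S\cap K=F(S\setminus K)$. This holds when $M$ is a singleton, and the
sets $S$ with this property are closed under union. So it holds for every base
$M$ disjoint from $K$, by \po{LS6} and induction on $|M|$. \qed
\end{proof}

Thus Equation~(\ref{eq-arb}) does not give all the postulates for every AGM
operator, contrary to what is reported in \cite[Sect.~3]{CP12}. For instance, if
each $\le_x$ ties all worlds other than $x$, then (\ref{eq-rec}) forces each
$\le_K$ to tie all worlds outside $K$, which the AGM postulates do not require.
The merging postulates, however, are strong enough.

\begin{theorem}\label{t-ls}
If an IC merging operator $\Delta$ extends $\ast$, then $\ast$ is reciprocal.
Hence $\dm$ satisfies \po{LS1}--\po{LS8}. Moreover
$K\dm M=\Delta_{K\cup M}([K,M])$ for all bases $K$ and $M$.
\end{theorem}

The last equality is known \cite{KP02}. For the rest we need a lemma.

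\begin{lemma}\label{tie}
Let $\Delta$ extend $\ast$. If $y\in x\ast K$ and $x\in y\ast L$, then $[K,L]$
ties $x$ and $y$.
\end{lemma}

\begin{proof}
First take $L=x$. By \po{S2} we have $x\le_{[K,x]}y$, and also $z\le_{[K,x]}x$
for some $z\in K$. Since $y\le_xz$ and $K$ contains $y$ and $z$, we get
$y\le_{[K,x]}z$. So $[K,x]$ ties $x$ and $y$.

In general, this case shows that each of $[K,x]$, $[L,y]$ and $[x,y]$ ties $x$
and $y$. By the first two, so does $[K,L,x,y]$. Now delete $[x,y]$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{t-ls}]
Let $\Phi=[K,M]$. By Observation~\ref{del}, $\le_\Phi$ agrees with $\le_M$ on $K$
and with $\le_K$ on $M$. Hence $\min(K,\le_\Phi)=M\ast K$ and
$\min(M,\le_\Phi)=K\ast M$. By \po{S2}, used in both directions, these two sets
lie on the same level of $\le_\Phi$. This proves the last assertion. We claim
that
\begin{equation}\label{eq-claim}
x\in M\ast K\ \text{ and }\ y\in x\ast M\quad\Longrightarrow\quad
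y\in K\ast M\ \text{ and }\ x\in y\ast K .
\end{equation}
By Lemma~\ref{tie}, both $[x,y]$ and $[M,x]$ tie $x$ and $y$. Deleting one or the
other from $[K,M,x,y]$, we see that $\Phi$ and $[K,y]$ order $x$ and $y$ in the
same way. Now $x\le_\Phi y$, because $x$ is minimal in $K\cup M$. Together with
\po{S2} this gives
\[
x\le_{[K,y]}y\le_{[K,y]}z\qquad\text{for all }z\in K.
\]
Taking $z=x$ shows that $[K,y]$, and hence $\Phi$, ties $x$ and $y$. So
$y\in K\ast M$. Deleting $K$ in the comparison of $x$ and $z$ gives $x\le_yz$ for
all $z\in K$. So $x\in y\ast K$, and (\ref{eq-claim}) is proved.

The inclusion $\supseteq$ in (\ref{eq-rec}) follows at once. For the other
inclusion, let $y\in K\ast M$ and choose $x\in y\ast K$. Then (\ref{eq-claim}),
with $K$ and $M$ exchanged, gives $x\in M\ast K$ and $y\in x\ast M$. \qed
\end{proof}

The \emph{table} of $\ast$ is the list of the values $K\ast M$ for all $K$ and
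$M$ with one or two elements.

\begin{corollary}\label{table}
A reciprocal operator is determined by its table. Hence at most $3^{n^4}$ AGM
operators on $n\ge2$ worlds are mergeable, out of at least $3^{2^n-n-2}$.
\end{corollary}

\begin{proof}
Let $|A|=2$. The table determines $\le_A$, hence $A\ast K$ for every base $K$,
hence $K\ast A=\bigcup_{z\in A\ast K}z\ast A$. So it determines $\le_K$. It has
at most $n^4$ entries, each with at most three possible values. On the other
hand, $2^n-n-2$ bases omit at least two worlds, and an AGM operator has at least
three choices of $\le_K$ for each of them. \qed
\end{proof}

Syntactic merging usually gives up \po{IC3} in the hope of keeping the other
postulates (see \cite{Kon00,CP12}). For one source this cannot be done.

\begin{corollary}\label{syntax}
Let bases be syntactic objects with nonempty sets of models, such that every
nonempty subset of $W$ is the set of models of some base. Let constraints still
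be subsets of $W$. If $\Delta$ satisfies \po{IC0}--\po{IC2} and
\po{IC4}--\po{IC8}, then $\Delta_M([K])$ depends only on $M$ and on the models of
$K$.
\end{corollary}

\begin{proof}
Put $x\le_\Phi y$ if $x\in\Delta_{\{x,y\}}(\Phi)$. As usual, \po{IC0}, \po{IC1},
\po{IC7} and \po{IC8} make this a total preorder representing $\Delta$. Postulate
\po{IC2} gives \po{S1}, \po{IC4} with the constraint $K\cup L$ gives \po{S2}, and
\po{IC5} and \po{IC6} give \po{S3} and \po{S4}. We may assume $M\neq\emptyset$.
Fix a base for $M$ and a base for each single world. The proofs of
Lemma~\ref{tie} and Theorem~\ref{t-ls} never replace a base by an equivalent one,
so (\ref{eq-rec}) holds. On its right side, $K$ occurs only as a constraint. \qed
\end{proof}

\begin{example}
In the forward chaining logic of \cite{CP12}, take as worlds the consistent sets
of literals. The models of a program are the worlds that contain its facts and
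are closed under its rules. The models of a flock, which is a finite list of
programs, are the models of at least one of its members. A world $w$ is the only
model of the program whose facts are $w$ and whose rules lead from each literal
outside $w$ to its opposite. So flocks express all nonempty sets of worlds.

The programs $P=\{a\,;\,\neg a\to b\}$ and $P'=\{a\}$ have the same models.
Revise them by $\{\neg a\}$ with the rank, hull or extended hull revision of
\cite{BJKP98,CP12}. In each case $P$ gives $\{\neg a\,;\,\neg a\to b\}$, which
entails $b$, and $P'$ gives $\{\neg a\}$. So no operator on flocks as in
Corollary~\ref{syntax} extends any of these three revisions, whichever way it
aggregates its sources.
\end{example}

\section{Merging from homogeneous revision}\label{homo}

An \emph{automorphism} of $\ast$ is a permutation $\sigma$ of $W$ such that
$\sigma(K\ast M)=\sigma K\ast\sigma M$ for all $K$ and $M$. A \emph{flip} is the
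permutation that reverses the truth values of a given set of atoms.

\begin{definition}[Homogeneity]
An AGM operator is \emph{homogeneous} if any two worlds are exchanged by an
automorphism. It is \emph{flip invariant} if every flip is an automorphism.
\end{definition}

Flip invariance says that it does not matter which of two opposite statements is
chosen as the atom. It implies homogeneity, since two worlds are exchanged by
flipping the atoms on which they differ. For homogeneous operators our question
has an exact answer.

\begin{theorem}\label{t-homo}
For a homogeneous AGM operator $\ast$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\ast$ is mergeable.
\item[(b)] The operator $\dm$ of Equation~(\ref{eq-arb}) satisfies \po{LS6}.
\item[(c)] $\ast$ is defined by a distance, which can be chosen invariant under
all the automorphisms of $\ast$.
\item[(d)] $\ast$ has an extension that refines Equation~(\ref{eq-mer}).
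\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{t-ls} gives (a)$\Rightarrow$(b), Observation~\ref{gmin} gives
(c)$\Rightarrow$(d), and (d)$\Rightarrow$(a) is trivial. Assume (b), so that
$\ast$ is reciprocal. Let $d(x,y)$ be the number of levels of $\le_x$ strictly
below $y$. Automorphisms preserve $d$, and one of them exchanges $x$ and $y$. So
$d$ is a distance, and $x\ast M$ consists of the worlds of $M$ nearest to $x$.

Let $K$ be a base, $A=\{a,c\}$ and $\delta=\min(d(a,K),d(c,K))$. It suffices to
show that $K\ast A=\{x\in A:d(x,K)=\delta\}$. Let the automorphism $\sigma$
exchange $a$ and $c$, and put $L=\bigcup_{k\ge0}\sigma^kK$. Then
$d(a,L)=d(c,L)=\delta$. Both $L$ and $A$ are invariant under $\sigma$, so the
nonempty set $L\ast A$ is invariant too, and it equals $A$. Reciprocity gives
\[
A\ast L=(a\ast L)\cup(c\ast L)=\{z\in L:d(z,A)=\delta\}.
\]
This set meets $K$, and $K\subseteq L$. Therefore
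$A\ast K=\{z\in K:d(z,A)=\delta\}$. By reciprocity again,
$K\ast A=\bigcup_{z\in A\ast K}z\ast A=\{x\in A:d(x,K)=\delta\}$. \qed
\end{proof}

\begin{example}
By this proof, a flip invariant operator satisfying (b) is determined by the
preorder $\le_x$ of a single world. So Dalal's operator \cite{Dal88} is the only
one that ranks the worlds around $x$ by Hamming distance. In \cite{Har21} the
minimization over the models of a base comes from a postulate designed for that
purpose. Here it follows from trichotomy and flip invariance.
\end{example}

We turn to the conflict between rationality and tractability observed in
\cite{CP12}. For flip invariant revision, and with rules read as classical
implications, it cannot be avoided unless $\mathrm{P}=\mathrm{NP}$. No symmetry
is assumed for profiles with more than one source.

\begin{theorem}\label{t-inf}
For each number of atoms, let $\Delta$ be an IC merging operator extending a flip
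invariant AGM operator. Then deciding whether $\Delta_\mu(\Phi)$ entails a
literal is NP-hard under polynomial-time Turing reductions. This holds even if
each base is a single rule $p\to q$ and $\mu$ is a conjunction of atoms and rules
$q\to\neg r$.
\end{theorem}

The proof uses a counting lemma, which will serve again in Section~\ref{gen}.

\begin{lemma}\label{count}
Let $\Delta$ extend $\ast$. Let $a,a',c,c'$ be distinct worlds such that
$a\in a'\ast\{a,c,c'\}$ and $c\in c'\ast\{c,a,a'\}$. Call a base $K$
\emph{adapted} if
\[
a',c'\in K,\qquad a\in K\text{ or }a'\in a\ast K,\qquad
c\in K\text{ or }c'\in c\ast K .
\]
Then the way a profile $\Phi$ of adapted bases orders $a$ and $c$ depends only on
the number $s$ of its bases that omit $a$ and the number $t$ that omit $c$.
\end{lemma}

\begin{proof}
If $s=t=0$, then $\Phi$ ties $a$ and $c$. Otherwise let $\Psi$ consist of $s$
copies of $A=\{a,c,c'\}$ and $t$ copies of $C=\{c,a,a'\}$. These bases contain
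$a$ and $c$, so $\Phi\sqcup\Psi$ orders $a$ and $c$ as $\Phi$ does.

Pair each base of $\Phi$ that omits $a$ with a copy of $A$. Each pair ties $a$
and $a'$ by Lemma~\ref{tie}, and all the other bases of $\Phi\sqcup\Psi$ contain
both. So $\Phi\sqcup\Psi$ ties $a$ and $a'$, and likewise $c$ and $c'$. It
therefore orders $a$ and $c$ as it orders $a'$ and $c'$. In this last comparison
all of $\Phi$ can be deleted. What remains is $\Psi$, which depends only on $s$
and $t$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{t-inf}]
We compute a maximum independent set of a graph $H$ on $\{1,\dots,n\}$, using
$n+1$ atoms. By Theorem~\ref{t-homo}, $\ast$ is defined by a flip invariant
distance $d$. Let $\delta$ be its least positive value, and let the flip $\sigma$
exchange two worlds at distance $\delta$. Flips commute and act transitively, so
$d(w,\sigma w)=\delta$ for every $w$. Let $p$ be an atom reversed by $\sigma$,
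call the others $q_1,\dots,q_n$, and put
\[
\Phi=[p\to q_1,\dots,p\to q_n],\qquad
\mu=p\wedge\bigwedge_{ij\in H}(q_i\to\neg q_j).
\]
The models of $\mu$ correspond to the independent sets of $H$.

Let $a\neq c$ be models of $\mu$, omitted by $s$ and $t$ bases of $\Phi$
respectively, with $s\ge t$. The worlds $a'=\sigma a$ and $c'=\sigma c$ falsify
$p$, so they belong to every base of $\Phi$. Since $\delta$ is least,
Lemma~\ref{count} applies, and every base containing $a'$ and $c'$ is adapted. If
$s>0$, we may thus replace $\Phi$ by $t$ copies of $\{a',c'\}$ and $s-t$ copies
of $\{a',c',c\}$. The first of these bases ties $a$ and $c$, and the second
strictly prefers $c$. So $\Phi$ ties $a$ and $c$ if $s=t$, and strictly prefers
$c$ if $s>t$. Hence $\Delta_\mu(\Phi)$ corresponds to the maximum independent
sets.

One model of $\Delta_\mu(\Phi)$ can be found with $n$ queries. For
$i=1,\dots,n$, add $q_i$ to the constraint unless the current result entails
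$\neg q_i$. By \po{IC7} and \po{IC8}, this just conjoins $q_i$ to the result. The
algorithm does not know $p$, so it tries all $n+1$ atoms. Every trial yields an
independent set, and the largest of these is maximum. \qed
\end{proof}

\section{Merging from arbitrary revision}\label{gen}

Without homogeneity the situation is very different. We show this by encoding
graphs in revision operators.

In a \emph{mixed graph} $G$, two distinct vertices are joined by one arc, or by
one undirected edge, or not at all. In the first two cases they are
\emph{adjacent}. We always assume that no three arcs form a directed triangle. A
\emph{completion} of $G$ is an orientation of its edges after which there is
still no directed triangle. We shall use the fact that a tournament without
directed triangles is a linear order.

Take two worlds $x_i$ and $x_i'$ for each vertex $i$. We write $v(x)$ for the
vertex of a world $x$, and $x'$ for the other world of that vertex. Consider a
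pair of worlds with different vertices. It is \emph{long} if these vertices are
joined by an arc, or if the pair is $\{x_i,x_j\}$ for an edge $ij$. Otherwise it
is \emph{short}. So the number of long pairs between two vertices is four for an
arc, one for an edge, and zero if they are not adjacent.

Define a distance $d$ by putting $d(x,x')=1$, and by giving distinct values in
$(0,1)$ to the short pairs and distinct values in $(1,2)$ to the long pairs. To
be definite, we list the worlds in some order and let the values of each kind
increase with the lexicographic order of the pairs.

\begin{observation}\label{one}
Let $x\ne y$ and $d(x,K)=d(y,K)=1$. Then $x',y'\in K$ and $x,y\notin K$, so
$v(x)\neq v(y)$. Both $\{x,y'\}$ and $\{x',y\}$ must be long. Hence $v(x)$ and
$v(y)$ are joined by an arc.
\end{observation}

\begin{definition}[The operator $\ast_G$]
Order the worlds by their distance to $K$, except that for distinct $x$ and $y$
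both at distance $1$ we put $x<_Ky$ if and only if $v(x)\to v(y)$ is an arc. By
Observation~\ref{one} this is a total preorder. The resulting AGM operator is
$\ast_G$.
\end{definition}

\begin{theorem}\label{t-graph}
Let $G$ be a mixed graph.
\begin{enumerate}
\item[(i)] $\ast_G$ is reciprocal.
\item[(ii)] If the arcs of $G$ contain a directed cycle, then $\ast_G$ is not
defined by any distance.
\item[(iii)] If $\ast_G$ is mergeable, then $G$ has a completion.
\item[(iv)] If $G$ has a completion, then $\ast_G$ has an extension that refines
Equation~(\ref{eq-mer}).
\end{enumerate}
\end{theorem}

\begin{proof}
We write $\ast$ for $\ast_G$.

\medskip\noindent
(i) If $K$ meets $M$, both sides of (\ref{eq-rec}) are $K\cap M$. Otherwise
consider the pairs $(x,y)\in K\times M$ at least distance. If that distance is
not $1$, there is only one such pair. If it is $1$, they have the form $(x,x')$,
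their vertices are linearly ordered by the arcs, and we take the first pair. In
both cases $M\ast K=\{x\}$ and $K\ast M=\{y\}=x\ast M$.

\medskip\noindent
(ii) Suppose that $\ast$ is defined by a distance $e$. For an arc $i\to j$ put
$L=\{x_i',x_j'\}$. Then $x_i\ast L=\{x_i'\}$, $x_j\ast L=\{x_j'\}$ and
$x_i<_Lx_j$. So $e(x_i,x_i')<e(x_j,x_j')$, which cannot hold all along a cycle.

\medskip\noindent
(iii) Let $\Delta$ extend $\ast$, and put $B_i=\{z:d(x_i,z)\ge1\}$. Then
$x_i\ast B_i=\{x_i'\}$, and $x_j\in B_i$ whenever $j$ is adjacent to $i$. For
adjacent $i$ and $j$, put
\[
i\preceq j\quad\text{if and only if}\quad x_i\le_{[B_i,B_j]}x_j .
\]
If $i,j,k$ are pairwise adjacent, $B_k$ can be deleted from $[B_i,B_j,B_k]$ when
$x_i$ and $x_j$ are compared, and similarly for the other two pairs. So $\preceq$
is a total preorder on every triangle.

Let $i\to j$ be an arc. All four pairs between $i$ and $j$ are long, so
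Lemma~\ref{count} applies with $a=x_i$, $a'=x_i'$, $c=x_j$ and $c'=x_j'$. The
bases $B_i$, $B_j$ and $L=\{x_i',x_j'\}$ are adapted, and both $[B_i,B_j]$ and
$[L]$ have $s=t=1$. Since $x_i<_Lx_j$, we get $i\prec j$.

Now orient the edges by $\preceq$, breaking ties by a fixed linear order of the
vertices. Every triangle becomes linearly ordered, so this is a completion.

\medskip\noindent
(iv) Fix a completion. For a profile $\Phi$, the \emph{head} of a world $x$ is
obtained from the sorted list $\lambda_\Phi(x)$ as follows. Keep the entries less
than $1$, keep the first entry equal to $1$ if there is one, and replace all the
other entries by $\infty$. Compare two worlds $x$ and $y$ by the first of these
rules that applies.
\begin{enumerate}
\item If their heads differ, the lexicographically smaller head comes first.
\item If their common head contains $1$ and $v(x)\ne v(y)$, then $x<_\Phi y$ if
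and only if $v(x)\to v(y)$ in the completion.
\item Otherwise compare $\lambda_\Phi(x)$ and $\lambda_\Phi(y)$
lexicographically.
\end{enumerate}

\emph{The relation $\le_\Phi$ is a total preorder.} We show that $v(x)$ and
$v(y)$ are adjacent whenever Rule~2 applies. Suppose not, and take $K\in\Phi$
with $d(x,K)=1$. Then $x'\in K$ and $x\notin K$. Also $y\notin K$, because
$\{x,y\}$ is short. As $\{x',y\}$ is short too, $0<d(y,K)<1$. This number is the
distance of only one pair $\{y,z\}$, where $z\in K$, and that pair does not
contain $x$. So the number occurs in the head of $y$ and not in the head of $x$,
a contradiction. Hence the vertices of the worlds sharing a head that contains
$1$ are pairwise adjacent, and the completion orders them linearly. The three
rules are thus successive refinements by total preorders.

\emph{Each pair is compared as by a Gmin preorder.} Given $x$ and $y$, we define
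a distance $d_{xy}$, independent of $\Phi$, whose Gmin preorders compare $x$ and
$y$ as the relations $\le_\Phi$ do. If $v(x)$ and $v(y)$ are equal or not
adjacent, put $d_{xy}=d$. Otherwise, say $v(x)\to v(y)$ in the completion. Then
raise $d(y,y')$ from $1$ to $1+\varepsilon$, still below all long distances, and
change nothing else.

If the heads differ, the two lists first differ at the same position as the heads
do. All the earlier entries are less than $1$, and the change from $1$ to
$1+\varepsilon$ preserves strict inequalities. So Gmin agrees with Rule~1. If
Rule~2 applies, the lists for $d_{xy}$ first differ at an entry $1$ for $x$ and
$1+\varepsilon$ for $y$, as required. If Rule~3 applies, the lists are unchanged.

\emph{The postulates hold.} Each instance of \po{S1}, \po{S3} or \po{S4} involves
a single pair of worlds, so it is inherited from the Gmin preorders of $d_{xy}$.
For \po{S2}, let $x\in K$ and let $y$ be the world of $L$ nearest to $x$. It is
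unique, and it is still nearest for $d_{xy}$. The lists of $x$ and $y$ for
$[K,L]$ are $(0,d_{xy}(x,y))$ and $(0,d_{xy}(y,K))$, so $y\le_{[K,L]}x$.

For a profile $[K]$ the three rules give $\le_K$, by Observation~\ref{one}. So
the operator extends $\ast$. Finally, the argument of Observation~\ref{gmin}
involves a single pair of worlds. Applied with $d_{xy}$, it shows that the
operator refines Equation~(\ref{eq-mer}). \qed
\end{proof}

\begin{example}\label{square}
Let $G$ be the directed cycle $1\to2\to3\to4\to1$. Its eight worlds can be taken
as the valuations of three atoms. Since $G$ is its own completion, $\ast_G$ is
mergeable, although no distance defines it.

Now add the edge $13$. One triangle requires $1\to3$ and the other requires
$3\to1$. The new operator is therefore reciprocal and not mergeable. Since
$K\ast M=(K\dm M)\cap M$, the operator $\dm$ determines $\ast$. So this $\dm$
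satisfies \po{LS1}--\po{LS8} and is not induced by any IC merging operator.
\end{example}

One might hope to close this gap with some more postulates. By a
\emph{postulate} we mean any first-order sentence whose variables range over the
subsets of $W$ and whose atomic statements are equations between terms built with
$\cap$, $\cup$, complement and $\ast$. Iterated revisions and arbitrary
alternations of quantifiers are allowed. The AGM postulates and
\po{LS1}--\po{LS8} are of this kind, and one can also quantify over single
worlds.

\begin{theorem}\label{t-def}
No finite set of postulates is satisfied, among the reciprocal AGM operators over
all finite sets of atoms, by exactly the mergeable ones.
\end{theorem}

\begin{proof}
Let $p$ and $q$ be positive multiples of $3$. The mixed graph $G(p,q,s)$ has
vertices $a_0,\dots,a_p$, $b_0,\dots,b_q$ and $s$ isolated vertices. Its arcs
form the cycle
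\[
a_p\to a_{p-1}\to\dots\to a_0\to b_0\to b_1\to\dots\to b_q\to a_p .
\]
Its edges are all the remaining pairs $a_ib_j$ with $i-j\equiv0$ or $1\pmod 3$.
Its triangles are the sets $\{a_i,a_{i+1},b_j\}$ with $i-j\equiv0$ and the sets
$\{a_i,b_j,b_{j+1}\}$ with $i-j\equiv1$.

We claim that it has a completion if and only if $p\ne q$. Let $p=q$. In a
completion, $a_i\to b_i$ forces $a_{i+1}\to b_i$, which forces
$a_{i+1}\to b_{i+1}$. From $a_0\to b_0$ we reach $a_p\to b_p$, a contradiction.
Now let $p\neq q$. Direct each adjacent pair $a_ib_j$ from $a_i$ to $b_j$ if
$i-j\in\{0,1\}$, and from $b_j$ to $a_i$ otherwise. This respects the arcs
$a_0\to b_0$ and $b_q\to a_p$. In a triangle, the two pairs of the form $a_ib_j$
have differences $3k$ and $3k+1$ for the same $k$. Their common vertex is
therefore a source or a sink of the triangle. This proves the claim.

Identify the worlds of $G(p,q,s)$, listed vertex by vertex, with the positions of
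the word
\[
u(p,q,s)=(\alpha\alpha')^{p+1}(\beta\beta')^{q+1}(\gamma\gamma')^{s}.
\]
Monadic second-order logic on words can define consecutive positions, the ends of
the three blocks and residues modulo $3$ of the indices. So there are fixed
formulas, independent of $p,q,s$, that define the relations $y=x'$,
``$v(x)\to v(y)$ is an arc'' and ``$\{x,y\}$ is long''. With the order of the
positions they define $d(x,y)\le d(z,w)$, hence $x\le_Ky$, hence $K\ast_GM=N$.
Thus a finite set of postulates translates into one monadic second-order
sentence, true in $u(p,q,s)$ exactly when $\ast_{G(p,q,s)}$ satisfies the
postulates. By B\"uchi's theorem \cite{Buc60}, the finite words satisfying such a
sentence are those accepted by some deterministic finite automaton.

Choose a positive multiple $r$ of $3$ such that the words $(\alpha\alpha')^r$ and
$(\gamma\gamma')^r$ act on the states as idempotent maps. Choose $s\ge2r$ such
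that the length of $u(r,r,s)$ is a power of two. The word $u(2r,r,s-r)$ has the
same length and leads to the same state. So the two operators can be taken over
the same atoms, and either both satisfy the postulates or neither does. By
Theorem~\ref{t-graph} both are reciprocal, and only the second is mergeable. \qed
\end{proof}

By Corollary~\ref{table}, a reciprocal operator on $n$ worlds can be given to an
algorithm as a table with $O(n^4)$ entries. The next result uses this explicit
input, so its hardness does not come from propositional satisfiability of the
formulas being revised.

\begin{theorem}\label{t-np}
It is NP-hard to decide, given the table of a reciprocal AGM operator, whether
the operator is mergeable.
\end{theorem}

\begin{proof}
The table of $\ast_G$ is computable from $G$ in polynomial time, and isolated
vertices can be added to make the number of worlds a power of two. By
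Theorem~\ref{t-graph}, it suffices to show that the existence of a completion is
NP-hard. Completion problems of this kind are classified by Bodirsky and
Guzm\'an-Pro \cite{BG25}. We give a direct reduction from 3-SAT with three
distinct variables in each clause.

Take a vertex for each literal $l$, joined by an edge to its opposite $\bar l$.
For each clause $l_1\vee l_2\vee l_3$, add new vertices $c,m,m'$ and the arcs
shown in
\[
c\to\bar l_1\,\text{---}\,l_1\to m\to\bar l_2\,\text{---}\,l_2\to m'\to
\bar l_3\,\text{---}\,l_3\to c .
\]
Join $c$ by an edge to the six inner vertices of the path from $\bar l_1$ to
$l_3$. Every triangle consists of some $c$ and two consecutive vertices of its
path. In particular every triangle contains an undirected edge, so this is a
mixed graph.

Given a completion, call $l$ true if $l\to\bar l$. If all the literals of a
clause are false, its path is directed from $\bar l_1$ to $l_3$. Then
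$c\to\bar l_1$ propagates along the path and gives $c\to l_3$, a contradiction.
So the formula is satisfied.

Conversely, given a satisfying assignment, put $l\to\bar l$ for each true literal
$l$. In each clause choose a true literal $l_k$. Direct the pairs at $c$ away
from $c$ for the vertices of the path up to $\bar l_k$, and towards $c$ from
$l_k$ on. This respects the two arcs at $c$. In the triangle $\{c,\bar l_k,l_k\}$
the vertex $l_k$ is a source, and in the other triangles $c$ is a source or a
sink. So we have a completion. \qed
\end{proof}

By Theorem~\ref{t-graph}(iv), Theorems~\ref{t-def} and~\ref{t-np} also hold for
the property of having an extension that refines Equation~(\ref{eq-mer}).

\section{Concluding remarks}

For AGM operators over finite languages we have obtained the strict inclusions
\[
\text{defined by a distance}\ \subsetneq\ \text{mergeable}\ \subsetneq\
\text{reciprocal},
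\]
where the last class is exactly the one for which Equation~(\ref{eq-arb})
satisfies the arbitration postulates. For homogeneous operators the three classes
coincide. In that case trichotomy alone decides whether Equation~(\ref{eq-mer})
can be refined to an IC merging operator. In general no finite set of postulates
decides this. Also, unless $\mathrm{NP}=\mathrm{coNP}$, the failure of
mergeability has no certificates that can be checked in time polynomial in the
number of worlds.

Some questions remain open. We have not proved an upper bound on the complexity
of mergeability, and our results do not exclude a description of it by some
structure more general than a distance. Theorem~\ref{t-inf} concerns classical
models and says nothing about the forward chaining semantics. Finally, the proof
of Theorem~\ref{t-ls} uses bases with a single model, so it does not cover
languages with infinitely many atoms.

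\begin{thebibliography}{99}

\bibitem{AGM} C.~E. Alchourr\'on, P.~G\"ardenfors, and D.~Makinson. On the logic
of theory change: Partial meet contraction and revision functions. \emph{Journal
of Symbolic Logic}, 50:510--530, 1985.

\bibitem{BN06} J.~Ben-Naim. Lack of finite characterizations for the
distance-based revision. In \emph{Proc. KR}, 2006. arXiv:cs/0606082.

\bibitem{BJKP98} H.~Bezzazi, S.~Janot, S.~Konieczny, and R.~Pino P\'erez.
Analysing rational properties of change operators based on forward chaining. In
\emph{Transactions and Change in Logic Databases}, LNCS 1472, 1998.

\bibitem{BG25} M.~Bodirsky and S.~Guzm\'an-Pro. Forbidden tournaments and the
orientation completion problem. \emph{SIAM Journal on Discrete Mathematics},
2025.

\bibitem{Buc60} J.~R. B\"uchi. Weak second-order arithmetic and finite automata.
\emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik},
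6:66--92, 1960.

\bibitem{CP12} J.~L. Chac\'on and R.~Pino P\'erez. Exploring the rationality of
some syntactic merging operators (extended version). arXiv:1207.4813, 2012.

\bibitem{Dal88} M.~Dalal. Investigations into a theory of knowledge base
revision. In \emph{Proc. AAAI}, pages 475--479, 1988.

\bibitem{EKM10} P.~Everaere, S.~Konieczny, and P.~Marquis. Disjunctive merging:
Quota and Gmin merging operators. \emph{Artificial Intelligence}, 174:824--849,
2010.

\bibitem{Har21} A.~Haret. Surprise minimization revision operators.
arXiv:2111.10896, 2021.

\bibitem{KM91} H.~Katsuno and A.~O. Mendelzon. Propositional knowledge base
revision and minimal change. \emph{Artificial Intelligence}, 52:263--294, 1991.

\bibitem{Kon00} S.~Konieczny. On the difference between merging knowledge bases
and combining them. In \emph{Proc. KR}, pages 135--144, 2000.

\bibitem{KP99} S.~Konieczny and R.~Pino P\'erez. Merging with integrity
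constraints. In \emph{Proc. ECSQARU}, LNCS 1638, pages 233--244, 1999.

\bibitem{KP02} S.~Konieczny and R.~Pino P\'erez. Merging information under
constraints: A logical framework. \emph{Journal of Logic and Computation},
12:773--808, 2002.

\bibitem{LMS01} D.~Lehmann, M.~Magidor, and K.~Schlechta. Distance semantics for
belief revision. \emph{Journal of Symbolic Logic}, 66:295--317, 2001.

\bibitem{LS98} P.~Liberatore and M.~Schaerf. Arbitration (or how to merge
knowledge bases). \emph{IEEE Transactions on Knowledge and Data Engineering},
10:76--90, 1998.

\bibitem{Sch04} K.~Schlechta. \emph{Coherent Systems}. Elsevier, 2004.

\bibitem{TY14} G.~Tur\'an and J.~Yaggie. Non-characterizability of belief
revision: an application of finite model theory. arXiv:1403.6512, 2014.

\bibitem{You75} H.~P. Young. Social choice scoring functions. \emph{SIAM Journal
on Applied Mathematics}, 28:824--838, 1975.

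\end{thebibliography}

\end{document}
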